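\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\algtext*{EndIf}\algtext*{EndFor}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\Lang}{\mathcal L}
\newcommand{\gout}{\mathsf{out}}
\newcommand{\gsafe}{\mathsf{safe}}
\newcommand{\gtop}{\mathsf{top}}
\newcommand{\Attr}{\mathit{Attr}}

\title{Can Direct Solvers Beat the Parity Automaton?\\
Conditional Lower Bounds for Arbitrary Rabin Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A specification given as a deterministic Rabin automaton can be handled in two ways: by solving Rabin games directly, or by first translating it into a parity automaton, which may be exponentially larger. Known lower bounds concern specially chosen Rabin conditions. They leave room for other specifications, whose structure a direct solver might exploit. Here we prove a lower bound for all specifications. Let $\D$ be any deterministic Rabin automaton of size $N$, and let $P$ be the number of states of a smallest equivalent deterministic parity automaton. We give a randomized reduction, with arenas of polynomial size, from satisfiability of circuits with $\lfloor\log_2(P/N)\rfloor$ inputs to games with objective $\D$. Hence, under a nonuniform circuit form of the Strong Exponential Time Hypothesis, no class of Rabin automata on which $P$ is superpolynomial in $N$ has a solver running in time $P^{1-\varepsilon}$ times a polynomial. A recursive solver achieves $P$ times a quasi-polynomial, in polynomial space. Under the corresponding form of the Exponential Time Hypothesis, and using the recent polynomial-time algorithm for parity games, we obtain a dichotomy: the games of a class of deterministic Rabin, Streett, or explicit Muller automata can be solved in polynomial time if and only if the class has deterministic parity automata of polynomial size. The construction also gives unconditional lower bounds for strategies and for monotone circuits.
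\end{abstract}

\section{Introduction}

Rabin's solution of Church's problem~\cite{Rab72} and the work of Pnueli and Rosner~\cite{PR89} made Rabin games a basic tool of temporal synthesis. The specification is translated into a deterministic Rabin automaton, the automaton is composed with an arena describing the moves of the system and its environment, and the resulting game is solved. Most current tools use a parity automaton instead. Parity games are easier to solve, but the parity automaton can be larger by a factor that is factorial in the number $k$ of Rabin pairs.

Di Stasio and Vardi~\cite{DV26} recently returned to Rabin's original recursion. They observed that memoization replaces its factorial cost by one that is exponential in the number of states of the game. They ask whether direct solving can serve as a basis for synthesis, and propose to study the structure of the Rabin conditions that arise there.

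The known lower bounds do not settle what such structure can offer. They show that \emph{some} conditions with $k$ pairs need time $2^{\Omega(k\log k)}$ under the Exponential Time Hypothesis (ETH)~\cite{CJKLS22,CPPST24}. The conditions produced by a particular translator, or by a particular fragment of temporal logic, may look nothing like these. The question is whether there is \emph{any} family of specifications whose games can be solved much faster than its parity automata can be written down.

We show that, under exponential-time hypotheses, there is none. Let $\D$ be a deterministic Rabin automaton of size $N$, let $P$ be the number of states of a smallest deterministic parity automaton for its language, and let $n$ be the size of the arena.

Our main result is a randomized reduction that works for every $\D$ and needs no hypothesis. Games with objective $\D$, on arenas of polynomial size, express satisfiability of arbitrary circuits with $\lfloor\log_2(P/N)\rfloor$ inputs (Theorem~\ref{thm:main}). The automaton is left unchanged, and only the arena depends on the circuit. Thus, whatever makes the parity automaton large can also be used to hide a search space of nearly the same size.

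The first consequence concerns running time. Under a nonuniform circuit form of the Strong Exponential Time Hypothesis (SETH), no class of Rabin automata on which $P$ is superpolynomial in $N$ can be solved in time $P^{1-\varepsilon}(nN)^{O(1)}$ (Theorem~\ref{thm:lower}). For efficiently generated families in which $P$ grows superpolynomially and without large gaps, ordinary randomized SETH suffices (Theorem~\ref{thm:uniform}). In the other direction, a recursion in the style of Rabin's takes time $P\cdot(nN)^{O(\log(nN))}$ and polynomial space (Theorem~\ref{thm:upper}).

The second consequence is a classification of the tractable specifications. Assume the corresponding form of ETH. Then the games of a class of deterministic Rabin, Streett, or explicit Muller automata can be solved in polynomial time exactly when $P$ is polynomial in $N$ on that class (Corollary~\ref{cor:dichotomy}). The ``if'' direction, and nothing else in this paper, uses the recent polynomial-time algorithm for parity games.

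Finally, the construction gives two unconditional bounds, for every Rabin automaton with $P/N$ above an absolute constant. On some arena of size $N^{O(1)}$ the winner needs a strategy with $P/N^2$ states. On another, monotone circuits that compute the winner from an additional reachability target need size $(P/N)^{\Omega(1)}$ (Theorems~\ref{thm:memory} and~\ref{thm:monotone}).

All these lower bounds are for the worst case over arenas. They leave room for direct solvers to save polynomial factors, to save space, and to exploit special arenas.

\section{Related work}

Rabin games are NP-complete~\cite{EJ99}. Direct algorithms with a factorial dependence on $k$ were given by Piterman and Pnueli~\cite{PP06} and by Majumdar, Sa\u{g}lam, and Thejaswini~\cite{MST24}. Algorithms that are singly exponential in the number of states appear in~\cite{LKX25,DV26}. Hausmann, Jurdzi\'nski, and Piterman~\cite{HJP26} combine universal trees with Zielonka trees~\cite{Zie98} for Streett and Emerson--Lei games. Our upper bound adapts this combination, and the technique of Parys~\cite{Par19}, to automata; we include it to show that the exponent in our lower bound cannot be raised. A polynomial-time algorithm for parity games follows from work of OpenAI in 2026; we use the explicit version proved by Comin~\cite{Com26}.

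The ETH lower bound for Rabin games is due to Calude et al.~\cite{CJKLS22}. Casares et al.~\cite{CPPST24} gave a simple proof, in which an assignment is encoded by an ordering of independent pairs and the opponent repeatedly picks a clause to check. Our games also repeat a check forever. The new difficulty is that we cannot choose the pairs, nor the order in which the automaton lets their states be visited. Asking for a lower bound for every class of structures is in the spirit of Marx's work on constraint satisfaction and treewidth~\cite{Mar10}.

Bounds for individual conditions are known for memory and for automaton size. Dziembowski, Jurdzi\'nski, and Walukiewicz~\cite{DJW97} determine the memory needed for each Muller condition from its Zielonka tree; see also Horn~\cite{Hor09}. Their arenas are built from the tree, or from the DAG obtained by merging equal nodes. Both can be exponential in the size of a Rabin condition, and these arenas give no lower bound on running time. Casares, Colcombet, Fijalkow, and Lehtinen~\cite{CCFL24} extend Zielonka trees to automata through the \emph{alternating cycle decomposition}, on which our construction is based.

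\section{Preliminaries}

Logarithms are to base $2$, and $[s]=\{1,\dots,s\}$.

\subsection{Automata, Arenas, and Games}

An \emph{automaton} $\D$ has states $Q$, an alphabet $\Gamma$, an initial state from which all states are reachable, and a total transition function $\Delta:Q\times\Gamma\to Q$. Acceptance depends on the set $X$ of states visited infinitely often, and is given in one of three forms.
\begin{itemize}
\item A \emph{Rabin} condition has pairs $(L_1,R_1),\dots,(L_k,R_k)$. It accepts if, for some $i$, the set $X$ meets $L_i$ and avoids $R_i$.
\item A \emph{Streett} condition is the complement of a Rabin condition.
\item An \emph{explicit Muller} condition is a table listing the $k$ accepting sets.
\end{itemize}
The language of $\D$ is $\Lang(\D)$, and its \emph{size} is $N=|Q|(|\Gamma|+k)$, which we assume is at least $2$. Acceptance on transitions reduces to this setting, at polynomial cost, by remembering the last transition. We write $P$ for the least number of states of a deterministic parity automaton for $\Lang(\D)$, with priorities on transitions.

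We use the arenas of~\cite{DV26}, with labels. An \emph{arena} is a tuple $A=\langle V,v_0,\Sigma^0,\Sigma^1,\delta,\lambda\rangle$, of size $n=|V||\Sigma^0||\Sigma^1|$. A play starts in $v_0$. In state $v$, Player~0 picks $\sigma^0\in\Sigma^0$ and then Player~1 picks $\sigma^1\in\Sigma^1$. The letter $\lambda(v,\sigma^0,\sigma^1)\in\Gamma$ is emitted, and the next state is $\delta(v,\sigma^0,\sigma^1)$. Note that every step emits a letter. In the \emph{game} $\langle A,\D\rangle$, Player~0 wins a play if the emitted word is in $\Lang(\D)$, and Player~1 wins otherwise. These games are determined. To \emph{solve} a game is to decide who has a winning strategy.

\subsection{Loops and Parity Automata}

A \emph{loop} of $\D$ is a set of states that induces a strongly connected graph with at least one edge. The states visited infinitely often by a run form a loop. A loop \emph{belongs} to Player~0 if it is accepting, and to Player~1 otherwise. Its \emph{children} are the maximal loops inside it that belong to the other player. Starting from the maximal loops and repeatedly taking children gives a forest, the \emph{alternating cycle decomposition}~\cite{CCFL24}. (That paper uses sets of transitions. With acceptance on states, each node contains all transitions between its states, so the definitions agree.)

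If the state $q$ lies on a loop, the nodes containing $q$ form a tree $Z_q$, whose branches have at most $|Q|$ nodes. Let $z_q$ be its number of leaves, put $z_q=1$ for the other states, and let $z=\max_q z_q$. We use two results of~\cite{CCFL24}.
\begin{enumerate}
\item[(A)] There is a deterministic parity automaton for $\Lang(\D)$ with $\sum_q z_q$ states. It can be built in polynomial time from $\D$ and its decomposition.
\item[(B)] Suppose that membership in a language depends only on the set of letters occurring infinitely often. Then every deterministic parity automaton for it has at least as many states as its Zielonka tree has leaves. The root of this tree is the alphabet, and the children of a set are its maximal nonempty subsets with the opposite acceptance.
\end{enumerate}

\begin{lemma}\label{lem:size}
$z\le P\le Nz$.
\end{lemma}
\begin{proof}
The second inequality follows from (A). For the first, let $q$ lie on a loop, and let $u$ be a word leading to $q$. For each loop $X\ni q$, fix a nonempty word $w_X$ that leads from $q$ to $q$ and visits exactly $X$. Regard these loops as letters. The word $uw_{X_1}w_{X_2}\cdots$ is accepted iff the union of the loops occurring infinitely often is accepting. This defines a language as in (B). Its Zielonka tree is $Z_q$, where a node $X$ stands for the set of all loops through $q$ inside $X$. A parity automaton for $\Lang(\D)$ yields one for this language on the same states: start after $u$, let the letter $X$ act as $w_X$, and output the most significant priority met on the way. Hence $P\ge z_q$.
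\end{proof}

\begin{lemma}\label{lem:children}
The children of a loop can be listed in time $N^{O(1)}$, and at most $N$ of them contain any given state. For a Rabin automaton, the children of an accepting loop are pairwise disjoint; for a Streett automaton, the same holds for rejecting loops. For an explicit Muller automaton, only $N^{O(1)}$ different loops occur in the decomposition.
\end{lemma}
\begin{proof}
Let $\D$ be a Rabin automaton and $X$ a loop. By a \emph{component} of a set we mean a maximal loop inside it. If $X$ is rejecting, its children are the maximal sets among the components of $X\setminus R_i$ that meet $L_i$, for $i\in[k]$. If $X$ satisfies pair $i$, then every rejecting subloop avoids $L_i$. We split $X\setminus L_i$ into components, keep the rejecting ones, and treat the accepting ones in the same way. The loops kept are disjoint, and they are the children of $X$. The Streett case is dual.

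In the Muller case, accepting loops are table entries. Let $Y$ be a rejecting child of $X$, and take a minimal loop $X'$ with $Y\subsetneq X'\subseteq X$. By maximality of $Y$, the loop $X'$ is accepting. By minimality of $X'$, the loop $Y$ is a component of $X'\setminus\{r\}$ for any $r\in X'\setminus Y$. So every rejecting child is a component of a table entry with one state removed. At most $k|Q|$ of these candidates contain a given state.
\end{proof}

For $\iota\in\{0,1\}$, evaluate $Z_q$ from the leaves up. A leaf has value $1$. An inner node that belongs to Player~$\iota$ takes the maximum of the values of its children, and any other inner node takes their sum. Let $m_\iota(q)$ be the value of the root. This is the memory number of~\cite{DJW97} for the opponent of Player~$\iota$.

\begin{lemma}\label{lem:m}
For some state $q$ we have $m_0(q)\ge P/N$ if $\D$ is a Rabin automaton, $m_1(q)\ge P/N$ if it is a Streett automaton, and $\max_\iota m_\iota(q)\ge\sqrt{P/N}$ if it is an explicit Muller automaton.
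\end{lemma}
\begin{proof}
Take $q$ on a loop with $z_q=z\ge P/N$. In the Rabin case, accepting nodes have at most one child in $Z_q$, so $m_0(q)=z_q$ and $m_1(q)=1$. The Streett case is dual. In general $z_q\le m_0(q)m_1(q)$, by induction on the tree and the inequality $\sum_i a_ib_i\le(\sum_i a_i)\max_i b_i$.
\end{proof}

\section{Reducing Satisfiability to the Games of a Given Automaton}\label{sec:reduction}

Throughout this section we fix $\D$, $q$, and $\iota$ with $m:=m_\iota(q)\ge2$. We call Player~$\iota$ the \emph{prover} (she) and the other player the \emph{verifier} (he). A loop is \emph{good} if it belongs to the prover, and \emph{bad} otherwise.

The prover will claim that some branch of $Z_q$ satisfies a given circuit. The arena is too small to remember a branch, so the winning condition must hold her to one. She supports each choice on her branch by touring the corresponding loop, and she loses if she keeps touring two siblings without leaving their parent. There are three obstacles. Tours can support only positive statements. The loop to be toured depends on earlier choices, which the arena does not know. And the automaton keeps reading letters while a statement is being checked. We overcome all three by arranging that every dispute about a loop is referred to choices closer to the root.

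\subsection{Chains}

For each good inner node of $Z_q$, \emph{select} a child of maximum value, as a function of the loop at that node. This can be done in polynomial time. In the Rabin and Streett cases, $m\ge2$ implies that good nodes have at most one child. In the Muller case, we compute the values of the polynomially many loops of Lemma~\ref{lem:children}. Deleting the unselected children leaves a tree with $m$ leaves.

We now pad its branches to a common length. Let $T$ be a good node, or the dummy value $\emptyset$. We define a loop $S(T)$ and a nonempty set of \emph{options} of $T$.
\begin{itemize}
\item $S(\emptyset)$ is the root of $Z_q$ if the root is bad, and its selected child otherwise. The options of $\emptyset$ are the children of $S(\emptyset)$ in $Z_q$.
\item If $T$ has a selected child that is not a leaf, then $S(T)$ is this child, and the options of $T$ are the children of $S(T)$ in $Z_q$.
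\item For every other good node $T$, we put $S(T)=T$, and the only option is $T$.
\end{itemize}
List the options, with repetitions, as $O(T,1),\dots,O(T,N)$. By Lemma~\ref{lem:children}, the functions $S$ and $O$ are computable in polynomial time.

Let $d=|Q|$ and $T_0=\emptyset$. A \emph{chain} is a sequence $\bar T=(T_1,\dots,T_d)$ in which each $T_j$ is an option of $T_{j-1}$. We encode it by $d|Q|$ bits, and write $S_j=S(T_j)$. Chains have the following properties.
\begin{enumerate}
\item[(C1)] $S_0\supseteq T_1\supseteq S_1\supseteq\dots\supseteq S_{d-1}\supseteq T_d\ni q$. All these sets are loops and each $T_j$ is good. The loop $S_0$ is bad and is the same for all chains.
\item[(C2)] A loop inside $S(T)$ that includes two different options of $T$ is bad.
\item[(C3)] There are exactly $m$ chains.
\end{enumerate}
Property (C2) holds because two different options are maximal good subloops of $S(T)$. Property (C3) holds because chains correspond to the branches of the pruned tree.

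\subsection{Decoding a Chain without Negation}

Take variables $x_{j,i}$ for $j\in[d]$ and $i\in[N]$. A chain makes $x_{j,i}$ true iff $T_j=O(T_{j-1},i)$. We consider monotone circuits over these variables. Each gate that is not an input or a constant is a nonempty disjunction of nonempty conjunctions of earlier gates.

Such a circuit is a \emph{decoder} if its gates have \emph{levels} in $\{0,\dots,d\}$ and the following conditions hold.
\begin{itemize}
\item The gates of level $0$ are the constants, the input $x_{j,i}$ has level $j$, and no gate reads a gate of higher level.
\item For $j\in[d]$, $i\in[N]$, and $r\in Q$, there is a gate $\gout(j,i,r)$ of level $j-1$ that is true under a chain iff $r\notin O(T_{j-1},i)$.
\item For $j\in[d]$ and $r\in Q$, there is a gate $\gsafe(j,r)$ of level $j$ that is true under a chain iff $r\in S_j$.
\item There is a further gate $\gtop$ of level $d$, which is not an input and is read by no gate.
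\end{itemize}

\begin{lemma}[The Decoding Lemma]\label{lem:decode}
Let $C$ be a Boolean circuit that reads the encoding of a chain. It may use negation and have several outputs. In time polynomial in $N$ and $|C|$, one can build a decoder that has, for each output of $C$, a gate agreeing with that output under every chain.
\end{lemma}
\begin{proof}
Say that a Boolean function of the chain is \emph{available} if we have one gate that agrees with it under all chains and another that agrees with its negation. By De Morgan's laws, whatever a circuit computes from available functions can be made available, using two monotone gates for each gate of that circuit.

We make the bits of $T_j$ available at level $j$, by induction on $j$. The bits of $T_0$ are constants. Suppose that $T_{j-1}$ is available at level $j-1$. Since $O$ is computable in polynomial time, we can make all the sets $O(T_{j-1},i)$ available at level $j-1$; for $j=1$ their bits are constants. This supplies the $\gout$ gates. Under every chain,
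\begin{align*}
r\in T_j&\iff\bigvee_{i\in[N]}\bigl(x_{j,i}\wedge r\in O(T_{j-1},i)\bigr),\\
r\notin T_j&\iff\bigvee_{i\in[N]}\bigl(x_{j,i}\wedge r\notin O(T_{j-1},i)\bigr).
\end{align*}
Both right-hand sides are monotone in the inputs and the existing gates, so $T_j$ is available at level $j$. A circuit for $S$ then supplies the gates $\gsafe(j,r)$. Each level adds $N^{O(1)}$ gates. Finally, we make the outputs of $C$ available at level $d$. The gate $\gtop$ can be chosen freely.
\end{proof}

\subsection{The Arena}

Let $K$ be a decoder. We define an arena $A_K$. Enumerate $Q$ as $q_1,\dots,q_d$, with $q_d=q$.

A \emph{task} is a gate of $K$ or a \emph{tour task} $(j,i,s,c)$, where $j,s,c\in[d]$ and $i\in[N]$. In this tour task the prover is touring $O(T_{j-1},i)$ and is about to take her $c$-th step toward $q_s$. We identify the input $x_{j,i}$ with $(j,i,1,1)$. Every task $(j,i,s,c)$ has the level and the truth value of $x_{j,i}$.

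A \emph{position} is a pair $(g,p)$, where $g$ is a task and $p\in S_0$ is the current state of $\D$. The arena first emits a fixed word leading to $q$, and enters $(\gtop,q)$. From a position $(g,p)$ with $g$ of level $j\ge1$, one step is played as follows.
\begin{enumerate}
\item The prover picks a letter $\gamma$ with $p':=\Delta(p,\gamma)\in S_0$. This letter is emitted. She also picks an \emph{offer}, which is a set of tasks.
\begin{itemize}
\item If $g$ is a disjunction of conjunctions, she offers the gates of one conjunction.
\item Suppose that $g=(j,i,s,c)$. Let $g^+=(j,i,s+1,1)$ if $s<d$, and $g^+=\gtop$ if $s=d$. If $c<d$, she may \emph{wait}, offering $\{(j,i,s,c+1)\}$. She may always \emph{advance}. The offer is then $\{g^+\}$ if $p'=q_s$, and $\{g^+,\gout(j,i,q_s)\}$ otherwise.
\end{itemize}
\item The verifier picks a task $g'$ from the offer, or he \emph{objects} by picking $g'=\gsafe(t,p')$ for some $t$ with $1\le t<j$. The next position is $(g',p')$.
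\end{enumerate}
Illegal actions are read as some fixed legal action.

If $g$ is a constant, the arena ignores the players from then on and emits a fixed ultimately periodic word. If $g$ is true, this word makes $\D$ visit exactly $O(\emptyset,1)$ infinitely often, so the prover wins. If $g$ is false, it makes $\D$ visit exactly $S_0$ infinitely often, so the verifier wins. Since $p\in S_0$, such words exist with prefix and period of length at most $d^2$.

For $\iota=0$ this is an arena as defined above. For $\iota=1$ we shift the steps by half a turn. A state then records a position and the prover's move from it, and a step consists of the verifier's answer followed by the prover's next move. His very first action is ignored. Since the emitted letter depends only on the position and the prover's move, the plays and their words are unchanged. In both cases $A_K$ can be built in time polynomial in $N$ and $|K|$.

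A \emph{round} runs from one visit to $\gtop$ to the next. Within a round, the level never increases. While it stays the same, the task moves toward the inputs of $K$ or forward in a tour. Hence every round either reaches a constant or ends with a completed tour.

\begin{lemma}[The Honest-Prover Lemma]\label{lem:complete}
If $\gtop$ is true under some chain, then the prover wins $\langle A_K,\D\rangle$.
\end{lemma}
\begin{proof}
Fix such a chain. The prover maintains the following invariant: the current task is true, and if its level is $j\ge1$, then all states of $\D$ visited in the current round lie in $T_j$. This holds at $(\gtop,q)$.

At level $j$ she always picks a letter with $p'\in T_j$, which is possible because $T_j$ is a loop. At a disjunction she offers a true conjunction. In a tour we have $O(T_{j-1},i)=T_j$, since the task is true. If $q_s\in T_j$, she walks inside $T_j$ to $q_s$ along a nonempty path of length at most $d$, and advances on its last step. If $q_s\notin T_j$, she advances at once, and $\gout(j,i,q_s)$ is true. So she offers only true tasks. An objection also leads to a true task, since $p'\in T_j\subseteq S_t$ for $t<j$. When the level drops, the set $T_j$ can only grow. Thus the invariant is preserved within a round, and a completed tour ends in $q_d=q$.

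If the play reaches a constant, that constant is true and she wins. Otherwise there are infinitely many rounds, and a round ending with a tour of level $j$ visits exactly $T_j$. As these sets are nested, the set of states visited infinitely often is some $T_j$, which is good.
\end{proof}

\begin{lemma}[The Refutation Lemma]\label{lem:sound}
If $\gtop$ is false under every chain, then the verifier wins $\langle A_K,\D\rangle$.
\end{lemma}
\begin{proof}
The verifier keeps a chain $\bar T$ in memory. It is arbitrary at first and changes only between rounds. During a round he maintains the following invariant: the current task is false under $\bar T$, and if its level is $j\ge1$, then all states of $\D$ visited in the round lie in $S_{j-1}$. This holds at $(\gtop,q)$ for every chain.

Consider a step at level $j$, and suppose first that $p'\notin S_{j-1}$. Let $t$ be least with $p'\notin S_t$. Since $p'\in S_0$, we have $1\le t<j$. The verifier objects with $\gsafe(t,p')$, which is false and has level $t$. The state $p'$ lies in $S_{t-1}$ by the choice of $t$, and the earlier states of the round lie in $S_{j-1}\subseteq S_{t-1}$. So the invariant is preserved.

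Suppose now that $p'\in S_{j-1}$. At a disjunction, the offered conjunction contains a false gate, and he picks it. In a tour, if the prover advances with $p'\ne q_s$ although $q_s\in O(T_{j-1},i)$, he picks the false gate $\gout(j,i,q_s)$. In all other cases he lets the tour proceed. When the level drops, the set $S_{j-1}$ can only grow, so again the invariant is preserved.

If the play reaches a constant, that constant is false and he wins. Otherwise, consider a round that ends with the tour of $x_{j,i}$, and call $j$ its \emph{final level}. Put $T'=O(T_{j-1},i)$. The tour was false, so $T'\ne T_j$. The round stayed in $S_{j-1}$. It visited every state of $T'$, since the verifier let the tour finish; in particular, it ended in $q_d=q$. He now keeps $T_1,\dots,T_{j-1}$, replaces $T_j$ by $T'$, and completes this sequence to a chain in any way.

Let $j$ be the least number that is a final level infinitely often. From some round on, all final levels are at least $j$. From then on $T_1,\dots,T_{j-1}$ and $S_{j-1}$ are fixed, and by (C1) the run stays in $S_{j-1}$. The entry $T_j$ changes infinitely often, each time to an option that was just visited in full. So the loop of states visited infinitely often lies in $S_{j-1}$ and includes two different options of $T_{j-1}$. By (C2), it is bad.
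\end{proof}

\subsection{From Chains to Assignments}

It remains to map chains onto truth assignments. The tree may be irregular and is too large to inspect, so we use random hashing, in the manner of~\cite{VV86}.

\begin{lemma}\label{lem:hash}
Let $b\le\log m$, and let $h_1,\dots,h_{b+2}$ be independent uniformly random affine maps from $\mathbb F_2^{d|Q|}$ to $\mathbb F_2^b$. With probability at least $3/4$ they are \emph{covering}: every vector of $\mathbb F_2^b$ equals $h_t(\bar T)$ for some $t$ and some chain $\bar T$.
\end{lemma}
\begin{proof}
Fix a vector and an index $t$, and let $Y$ count the chains that $h_t$ maps to this vector. By (C3), $Y$ has mean $\mu=m2^{-b}\ge1$. The values of $h_t$ are pairwise independent, so $\mathbb E[Y^2]\le\mu+\mu^2$. Hence $\Pr[Y>0]\ge\mu^2/\mathbb E[Y^2]\ge1/2$. The probability that some vector is missed by all the maps is at most $2^b2^{-(b+2)}=1/4$.
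\end{proof}

Together, the lemmas give our main result.

\begin{theorem}\label{thm:main}
Let $\D$ be a deterministic Rabin or Streett automaton and $1\le b\le\log(P/N)$, or an explicit Muller automaton and $1\le b\le\frac12\log(P/N)$. There are a state $q$ and a player $\iota$ with the following property; $\iota=0$ in the Rabin case and $\iota=1$ in the Streett case.

From $\D$, $q$, $\iota$, a string of $N^{O(1)}$ random bits, and a circuit $C$ with $b$ inputs, one can compute an arena $A$ in time $(N+|C|)^{O(1)}$. With probability at least $3/4$ over the random string, for all such circuits $C$, Player~$\iota$ wins $\langle A,\D\rangle$ iff $C$ is satisfiable. The algorithm and the implied constants do not depend on $\D$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:m}, there are $q$ and $\iota$ with $m_\iota(q)\ge2^b$, and this is all that the construction needs. Note that $b\le d|Q|\le N^2$. The random string specifies the maps of Lemma~\ref{lem:hash}. By Lemma~\ref{lem:decode}, we can build a decoder $K$ whose gate $\gtop$ has the value $\bigvee_t C(h_t(\bar T))$ under each chain $\bar T$. Let $A=A_K$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the prover wins iff $C(h_t(\bar T))=1$ for some $t$ and $\bar T$. For covering maps, this says that $C$ is satisfiable.
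\end{proof}

\section{Lower Bounds for Arbitrary Specifications}

\subsection{Running Time}

An arbitrary class of automata may be undecidable, and may have members of only a sparse set of sizes. To cover all classes we use forms of ETH and SETH~\cite{IP01} that allow advice and assert hardness at all large input lengths.

Say that circuit satisfiability \emph{has exponent} $\beta$ if, for every $c$, some algorithm does the following for infinitely many $b$. Given $2^{o(b)}$ bits of advice depending only on $b$, it decides satisfiability of all circuits with $b$ inputs and at most $b^c$ gates in time $2^{\beta b+o(b)}$. \emph{Nonuniform Circuit-SETH} states that circuit satisfiability has no exponent $\beta<1$. \emph{Nonuniform Circuit-ETH} states that it does not have exponent $0$. Both follow from the corresponding statements about CNF formulas.

\begin{theorem}\label{thm:lower}
Let $\mathcal C$ be a class of deterministic Rabin, Streett, or explicit Muller automata on which $P$ is not bounded by a polynomial in $N$, and let $\varepsilon>0$. Consider the problem of solving $\langle A,\D\rangle$ for $\D\in\mathcal C$.
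\begin{enumerate}
\item Under nonuniform Circuit-ETH, it has no polynomial-time algorithm.
\item Under nonuniform Circuit-SETH, it has no algorithm with running time $P^{1/2-\varepsilon}(nN)^{O(1)}$.
\item Under nonuniform Circuit-SETH, if $\mathcal C$ consists of Rabin or Streett automata, it has no algorithm with running time $P^{1-\varepsilon}(nN)^{O(1)}$.
\end{enumerate}
If $\log P/\log^2N$ is unbounded on $\mathcal C$, then parts 2 and 3 also hold with $(nN)^{O(\log(nN))}$ in place of $(nN)^{O(1)}$.
\end{theorem}
\begin{proof}
We may assume $\varepsilon<1/2$. Choose a sequence of automata in $\mathcal C$ along which $P\to\infty$ and $N=P^{o(1)}$. For part 3, let $b=\lfloor\log(P/N)\rfloor$. Then $P=2^{b+o(b)}$ and $N=2^{o(b)}$. The advice for $b$ consists of $\D$, $q$, $\iota$, and a successful random string for Theorem~\ref{thm:main}. It has length $N^{O(1)}$. Since $b\le N^2$, a circuit with at most $b^c$ gates is mapped, in time $N^{O(1)}$, to an arena of size $N^{O(1)}$. The assumed solver then decides satisfiability in time $2^{(1-\varepsilon)b+o(b)}$, a contradiction.

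For parts 1 and 2, let $b=\lfloor\frac12\log(P/N)\rfloor$, so that $P=2^{2b+o(b)}$. The same argument gives the exponents $0$ and $1-2\varepsilon$. For the last claim, choose the sequence with $\log^2N=o(\log P)$. The quasi-polynomial factor is then $2^{o(b)}$.
\end{proof}

Parity games can be solved in deterministic polynomial time~\cite[Theorem 1]{Com26}. This gives a converse to part 1.

\begin{corollary}\label{cor:dichotomy}
Assume nonuniform Circuit-ETH, and let $\mathcal C$ be any class of deterministic Rabin, Streett, or explicit Muller automata. The games $\langle A,\D\rangle$ with $\D\in\mathcal C$ can be solved in polynomial time iff the automata in $\mathcal C$ have equivalent deterministic parity automata of polynomial size.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:lower}. For the other, every node of the decomposition lies in some $Z_q$, so by Lemma~\ref{lem:size} there are at most $|Q|^2z\le N^2P$ nodes. If $P=N^{O(1)}$, then Lemma~\ref{lem:children} and (A) produce a parity automaton in polynomial time. Its product with $A$ is a parity game of polynomial size.
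\end{proof}

For families that are generated efficiently and grow without large gaps, the usual form of SETH is enough.

\begin{theorem}\label{thm:uniform}
Let $\D_1,\D_2,\dots$ be deterministic Rabin or Streett automata, with $\D_i$ computable in time $i^{O(1)}$. Suppose that their parity sizes satisfy $P_i=i^{\omega(1)}$ and, for some constant $c$ and all large $i$, $P_{i+1}\le P_i^c$. Under randomized SETH, there is no $\varepsilon>0$ for which the games $\langle A,\D_i\rangle$ can be solved in time $P_i^{1-\varepsilon}(ni)^{O(1)}$.
\end{theorem}
\begin{proof}
Write $z^{(i)}$ for the number $z$ of $\D_i$. By Lemma~\ref{lem:size}, $z^{(i)}=P_i^{1-o(1)}$. Let $C$ be a circuit with $v$ inputs, $v$ large. Find the first $i$ with $z^{(i+1)}>2^{v/2}$, by counting leaves depth-first and stopping at this threshold. Then $i=2^{o(v)}$, so the search takes time $2^{v/2+o(v)}$. It also finds a state $q$ of $\D_i$ with $z_q=z^{(i)}$.

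Let $b=\lfloor\log z^{(i)}\rfloor\le v/2$. From $2^{v/2}<P_{i+1}\le P_i^c\le(z^{(i)})^{2c}$ we get $b\ge v/(4c)-1$. Try all assignments to $v-b$ inputs of $C$, and apply the construction of Theorem~\ref{thm:main} to each remaining circuit, always with the same random string. With the assumed solver this takes time $2^{v-b}\,2^{(1-\varepsilon)b+o(v)}|C|^{O(1)}$. So satisfiability is decided with bounded error in time $2^{(1-\varepsilon')v}|C|^{O(1)}$, for a constant $\varepsilon'>0$. This contradicts randomized SETH.
\end{proof}

\begin{remark}
Let $\preceq$ be a partial order on $[k]$. Take the letters $\#,l_1,r_1,\dots,l_k,r_k$, the automaton whose state is the last letter read, and the pairs $(\{l_i\},\{r_j:j\succeq i\})$. The rejecting nodes of the decomposition are the sets $\{\#\}\cup\{l_i,r_i:i\in I\}$ with $I$ downward closed. A child of such a node drops $r_i$ for a maximal $i\in I$, and its only child then drops $l_i$. So $z$ is the number of linear extensions of $\preceq$.

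If the order consists of $t$ disjoint linear orders of length $c$, the condition is a disjunction of $t$ parity conditions with $2c+1$ priorities each, and $z=(tc)!/(c!)^t$. For fixed $t\ge2$, Theorem~\ref{thm:uniform} excludes time $t^{(1-\varepsilon)tc}n^{O(1)}$ under randomized SETH. Yet only $O(c^t)$ different loops occur in the decomposition. So a recursion may meet only polynomially many different subconditions while the games remain hard. This is consistent with the memoized bound of~\cite{DV26}, which is exponential in the number of states of the product game.
\end{remark}

\subsection{Unconditional Bounds}

The \emph{size} of a strategy is the least number of states of a deterministic machine that reads the opponent's actions and outputs the player's actions. Since parity games have positional strategies, the winner of $\langle A,\D\rangle$ has a strategy of size at most $nP$. The factor $P$ is needed, up to a polynomial in $N$, already on small arenas. As in Horn's example for Streett games~\cite{Hor05}, the verifier is asked to choose between two conflicting claims.

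\begin{theorem}\label{thm:memory}
For every deterministic Rabin automaton with $P\ge2N$, there is an arena of size $N^{O(1)}$ on which Player~1 wins, but only with strategies of size at least $P/N^2$. The same holds for Streett automata and Player~0.
\end{theorem}
\begin{proof}
Choose $q$ and $\iota$ with $m\ge P/N$. Use the gates for $r\in T_j$ and $r\notin T_j$ from Lemma~\ref{lem:decode}, and let
\[
\gtop=\bigvee_{j\in[d],\ r\in Q}\bigl(r\in T_j\ \wedge\ r\notin T_j\bigr).
\]
This gate is false under every chain, so the verifier wins by Lemma~\ref{lem:sound}. Fix a machine for a winning strategy.

For every chain, some letter leads from $q$ into $T_d$. So one letter $\gamma$ does this for at least $m/|\Gamma|\ge P/N^2$ chains, and we consider only these chains. An \emph{opening} is a move of the prover from $(\gtop,q)$ that uses $\gamma$. Say that a state of the machine \emph{refutes} a chain if, whichever opening is read in this state, the answer is a task that is false under the chain.

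Every chain is refuted by some state. Otherwise the prover, who can track the machine, begins each round with an opening that is answered by a true task. The invariant of Lemma~\ref{lem:complete} then holds, she finishes the round as in that lemma, and she wins.

No state refutes two chains. Indeed, two chains disagree on some statement $r\in T_j$. If the opening offers the corresponding conjunction, then each offered gate is true under one of the two chains, and each objection is true under both. So the machine has at least $P/N^2$ states.
\end{proof}

Rabin's recursion, as presented in~\cite{DV26}, passes through games with an additional reachability target. For a fixed game $\langle A,\D\rangle$ and a set $F\subseteq V$, let $\mathit{Win}(F)$ be true if Player~0 can ensure that the play visits $F$ or emits a word of $\Lang(\D)$. This is a monotone Boolean function of $F$. Unrolling a fixpoint formula such as that of~\cite{PP06}, with any sharing of subterms, gives a monotone circuit for it. Here circuit size counts gates of fan-in two.

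\begin{theorem}\label{thm:monotone}
For every deterministic Rabin, Streett, or explicit Muller automaton with $P/N$ above an absolute constant, there is an arena of size $N^{O(1)}$ for which every monotone circuit computing $\mathit{Win}$ has size $(P/N)^{\Omega(1)}$.
\end{theorem}
\begin{proof}
Andreev's function $\mathrm{POLY}(f,s)$ has variables $y_{u,w}$ for $u,w\in\mathbb F_f$. It is true iff some polynomial $g$ of degree less than $s$ has $y_{u,g(u)}=1$ for all $u$. Alon and Boppana~\cite{AB87} proved that its monotone circuit size is $f^{\Omega(s)}$ whenever $s\le\frac12\sqrt{f/\ln f}$.

Let $b=\lfloor\frac12\log(P/N)\rfloor$, and choose $q$ and $\iota$ with $m\ge2^b$. Put $f=2^{\lceil3\log b\rceil}$ and $s=\lfloor b/\log f\rfloor$. For large $b$ the bound applies and equals $2^{\Omega(b)}$. Fix covering maps $h_t$, and read the first $s\log f$ bits of $h_t(\bar T)$ as the coefficients of a polynomial $g_t$. By Lemma~\ref{lem:decode}, a decoder of size $N^{O(1)}$ has gates for all the statements $g_t(u)=w$. Add a separate constant gate for each $y_{u,w}$, and further gates so that
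\[
\gtop=\bigvee_t\ \bigwedge_u\ \bigvee_w\ \bigl(g_t(u)=w\ \wedge\ y_{u,w}\bigr).
\]
For each setting $y$ of these constants, the prover wins iff $\mathrm{POLY}(f,s)$ is true on $y$.

Now fix the arena in which all these constants are winning for Player~1. Putting the states whose task is $y_{u,w}$ into $F$ makes that constant winning for Player~0 instead. Thus, by identifying some variables of $\mathit{Win}$ and setting the others to $0$, we obtain $\mathrm{POLY}(f,s)$ if $\iota=0$, and its dual if $\iota=1$. A function and its dual have the same monotone circuit size.
\end{proof}

\section{Solving Games by Induction on Loops}

We now show that a direct solver can achieve linear dependence on $P$, without building the parity automaton. As in the index-based recursion of~\cite{DV26}, a recursive call excludes a whole set of states at once. Here the calls follow the decomposition, and their precision is limited as in~\cite{Par19,HJP26}.

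The product of $A$ and $\D$ is a turn-based game graph. Its vertices are the pairs $(v,p)$, owned by Player~0, and the triples $(v,p,\sigma^0)$, owned by Player~1. Both have \emph{colour} $p\in Q$, and there are $M\le2nN$ vertices. A \emph{subgame} is a set $G$ of vertices, each of which has a successor in $G$. We write $\Attr_\pi(G,B)$ for the set of vertices from which Player~$\pi$ can force a visit to $B$ within $G$. Its complement in $G$ is a subgame that Player~$\pi$ cannot leave. A \emph{$\pi$-dominion} of $G$ is a set $D\subseteq G$, possibly empty, from every vertex of which Player~$\pi$ can win in $G$ while keeping the play in $D$. We use two standard facts about such a set.
\begin{enumerate}
\item[(D1)] $D\setminus\Attr_\pi(G,B)$ is a $\pi$-dominion of $G\setminus\Attr_\pi(G,B)$.
\item[(D2)] If $D\cap B=\emptyset$, then $D$ is a $\pi$-dominion of $G\setminus\Attr_{1-\pi}(G,B)$.
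\end{enumerate}

Turn the decomposition into a tree, using a new root $Q$ that belongs to Player~0. Its children are the maximal rejecting loops, with their subtrees. Every node $X$ then has the following property: a loop inside $X$ that lies in no child of $X$ belongs to the same player as $X$.

Let $X$ belong to Player~$\pi$, and let $G$ be a subgame with colours in $X$. A \emph{core for $Y$} is a nonempty $(1-\pi)$-dominion of $G$ whose colours lie in the child $Y$ of $X$. The next lemma is the classical step in the recursions of McNaughton and Zielonka~\cite{Zie98}.

\begin{lemma}\label{lem:core}
Every nonempty $(1-\pi)$-dominion $D$ of $G$ contains a core.
\end{lemma}
\begin{proof}
For each child $Y$, obtain $D_Y$ from the subgame $D$ by removing the attractor of Player~$\pi$ to the colours outside $Y$. Player~$\pi$ cannot leave $D_Y$ in $G$. So the winning region of Player~$1-\pi$ in $D_Y$, if nonempty, is a core.

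Suppose that all these regions are empty. Then Player~$\pi$ wins in $D$ by considering the children in cyclic order. While the play is in $D_Y$, for the current child $Y$, he follows a winning strategy for $D_Y$. Once it is outside $D_Y$, he forces a colour outside $Y$ and turns to the next child. Either the play eventually follows a winning strategy in one $D_Y$, or its limit loop lies in no child. He wins in both cases, and also if $X$ has no children. This contradicts the choice of $D$.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{Solve}$(G,X,e,f)$, where $X$ belongs to Player~$\pi$}
\begin{algorithmic}[1]
\State \textbf{if} $f=0$ \textbf{then return} $G$
\State \textbf{repeat} \textsc{Pass}$(f-1)$ \textbf{until} a pass leaves $G$ unchanged
\State \textsc{Pass}$(f)$
\State \textbf{repeat} \textsc{Pass}$(f-1)$ \textbf{until} a pass leaves $G$ unchanged
\State \Return $G$
\Statex
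\Statex \textsc{Pass}$(f')$ updates $G$ as follows:
\ForAll{children $Y$ of $X$}
  \State $G'\gets G\setminus\Attr_\pi(G,\{\text{vertices of $G$ with colour outside }Y\})$
  \State $W\gets\textsc{Solve}(G',Y,f',e)$
  \State $G\gets G\setminus\Attr_{1-\pi}(G,W)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:solve}
The set returned by \textsc{Solve}$(G,X,e,f)$ includes every $\pi$-dominion of $G$ of size less than $2^e$, and is disjoint from every $(1-\pi)$-dominion of $G$ of size less than $2^f$.
\end{lemma}
\begin{proof}
We use induction on the height of $X$. The case $f=0$ is immediate, so let $f\ge1$.

Let $D$ be a $\pi$-dominion with $|D|<2^e$. In line 8, $D\cap G'$ is a $\pi$-dominion of $G'$ by (D1), so by induction it avoids $W$. By (D2), $D$ is still a dominion after line 9. Hence no vertex of $D$ is ever removed.

Let $D$ be a $(1-\pi)$-dominion with $|D|<2^f$. By (D1), what remains of any $(1-\pi)$-dominion is a dominion of the current $G$. If $D'$ is a core for $Y$ of size less than $2^{f'}$, then \textsc{Pass}$(f')$ removes it entirely. Indeed, when $Y$ is processed, what remains of $D'$ is a dominion of $G'$ by (D2), and lies in $W$ by induction. So after line 2 every core has size at least $2^{f-1}$. If $D\cap G$ is then nonempty, it contains a core by Lemma~\ref{lem:core}, and line 3 removes this core. In either case, $|D\cap G|<2^{f-1}$ after line 3. After line 4 no core is that small, so $D\cap G$ is empty by Lemma~\ref{lem:core}.
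\end{proof}

\begin{theorem}\label{thm:upper}
For deterministic Rabin, Streett, and explicit Muller automata, the game $\langle A,\D\rangle$ can be solved in time $P\cdot(nN)^{O(\log(nN))}$ and space $(nN)^{O(1)}$.
\end{theorem}
\begin{proof}
Call \textsc{Solve} on the whole product and the root, with $e=f=\lfloor\log M\rfloor+1$. By Lemma~\ref{lem:solve}, it returns the winning region of Player~0.

Let $E$ be the initial value of $e+f$. For each child, a call makes at most one recursive call that preserves $e+f$, and at most $M+2$ that lower it by one. So a node at depth $t\le|Q|$ is called at most
\[
\sum_{i\le E}\binom ti(M+2)^i\le\bigl((t+1)(M+2)\bigr)^E
\]
times. The tree has at most $N^2P+1$ nodes, and each call does polynomial work outside its recursive calls. Children are generated on demand by Lemma~\ref{lem:children}, so only the recursion stack is stored.
\end{proof}

\begin{table}[ht]
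\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
\textbf{Objectives} & \textbf{Time} & \textbf{Hypothesis}\\
\hline
All conditions with $k$ pairs~\cite{MST24} & $(k!)^{1+o(1)}n^{O(1)}$ & none\\
Worst conditions with $k$ pairs~\cite{CJKLS22,CPPST24} & not $2^{o(k\log k)}n^{O(1)}$ & ETH\\
All Rabin automata (Theorem~\ref{thm:upper}) & $P\cdot(nN)^{O(\log(nN))}$ & none\\
Any Rabin class with superpolynomial $P$ & not $P^{1-\varepsilon}(nN)^{O(1)}$ & nonuniform\\[-1ex]
\quad(Theorem~\ref{thm:lower}) & & Circuit-SETH\\
\hline
\end{tabular}
\caption{Bounds in terms of the Rabin index $k$ and of the size $P$ of the smallest deterministic parity automaton. The arena has size $n$ and the Rabin automaton has size $N$.}
\end{table}

\section{Conclusions}

The games of any deterministic Rabin automaton can express a search through about as many assignments as its smallest parity automaton has states. Under the stated hypotheses, this one number determines which classes of Rabin specifications are tractable, and no solver can be polynomially sublinear in it on a class where it is superpolynomial. What a direct solver can achieve is linear dependence on this number, up to a quasi-polynomial factor, in polynomial space. For the study of practical Rabin conditions proposed in~\cite{DV26}, this identifies the quantity to measure: the leaf count $z$, which is within a factor $N$ of $P$ and can be computed in time $z\cdot N^{O(1)}$.

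For explicit Muller automata, our bounds leave the exponent of $P$ between $1/2$ and $1$. We make no claim about generalized Rabin or Emerson--Lei acceptance, where a loop can have exponentially many children and Lemma~\ref{lem:children} fails.

\end{document}
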